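\documentclass[a4paper]{llncs}
\usepackage[centertags]{amsmath}
\usepackage{amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Erg}{\mathcal{E}(H,n)}

\title{The Sets of Population Sizes for Which the Markov Chain of $(1,\lambda)$-ES Linear Optimization Is Ergodic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
A $(1,\lambda)$-ES with constant step size, maximizing a linear function under one linear constraint handled by resampling, is modelled by the Markov chain of its distance to the constraint. We ask for which sets of population sizes $\lambda$ this chain can be ergodic when the movement distribution, assumed to have a continuous positive density, is held fixed. Let $\lambda_1<\lambda_2<\dots$ be the sizes after which membership in a given set changes. Among distributions with finite mean, the set occurs if and only if $\sum_j1/\lambda_j<\infty$. Among centrally symmetric distributions with finite mean, it occurs if and only if, in addition, $\lambda_j\ge2j+1$ for all $j$. In both cases, a log-concave density with normal marginals suffices. If the mean may be infinite and symmetry is not required, every set occurs. Finally, for positively quadrant dependent copulas and marginals with both tails of order $x^{-\alpha}$, $0<\alpha\le1$, ergodicity is equivalent to the finiteness of an integral of the copula. For the Gumbel copula, this means $\vartheta>2$ if $\alpha<1$, and $\vartheta>1$ if $\alpha=1$.
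\end{abstract}

\section{Basic Setting}

\begin{definition}
Let $n\in\R^2$ have components $[n]_1,[n]_2>0$, and let $H$ be a distribution on $\R^2$ with a continuous strictly positive density $h$ and marginal distribution functions $H_1,H_2$. Put $\Lambda=\{2,3,\dots\}$. For $\lambda\in\Lambda$, the \emph{$(1,\lambda)$-ES} starts at a point $X_0$ of the feasible set $\{x:n^\top x<0\}$. In generation $t$, it produces $\lambda$ independent \emph{movements}, redrawing each from $H$ until its sum with $X_{t-1}$ is feasible. Adding to $X_{t-1}$ the movement with the largest first component gives $X_t$. Then:
\begin{enumerate}
\item[a)] The Markov chain $D_t=-n^\top X_t$ on $(0,\infty)$ is called \emph{ergodic} if it is positive Harris recurrent. The set of all $\lambda\in\Lambda$ for which it is ergodic is denoted $\Erg$.
\item[b)] A number $\lambda\in\Lambda$ is a \emph{switch} of $S\subset\Lambda$ if exactly one of $\lambda,\lambda+1$ belongs to $S$.
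\item[c)] $H$ is \emph{symmetric} if $h(-x)=h(x)$ for all $x$.
\end{enumerate}
\end{definition}

This is the model of Hole\v{n}a and Chotard \cite{hc} with the constant step size scaled to 1. Further coordinates would not influence the chain. Ergodicity means that the strategy settles into a stationary regime next to the constraint.

For centred normal movements with identity covariance, every $\lambda\in\Lambda$ gives an ergodic chain \cite{cah}. For general $H$, sufficient conditions are known \cite{hc,ch}. They concern one $\lambda$ at a time and require at least a finite mean. Since a larger population means stronger selection, one may expect ergodicity to persist when $\lambda$ grows. We therefore ask \emph{which sets $S\subset\Lambda$ are of the form $\Erg$}. We know of no earlier work on this question.

The main answer is Proposition~\ref{main}, which characterizes these sets for movements with finite mean, both with and without symmetry. Proposition~\ref{all} shows that no restriction remains if the mean may be infinite. Proposition~\ref{cop} determines $\Erg$ for heavy-tailed marginals and a class of copulas containing the Gumbel copulas of \cite{hc}. We do not classify the sets produced by symmetric distributions with infinite mean.

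Throughout, $M$ has distribution $H$, and
\begin{gather*}
U=H_1([M]_1),\quad V=H_2([M]_2),\quad W=n^\top M,\quad W^\star=D_0-D_1,\\
G(\delta)=P(W<\delta),\quad \bar G=1-G,\quad F_\delta(u)=P(U<u\mid W<\delta).
\end{gather*}
When $\lambda$ is given, $k=\lambda-1$. We write $\E_\delta$ for expectation given $D_0=\delta$, $x^\pm=\max\{\pm x,0\}$, and $f\asymp g$ if $f/g$ lies between two positive constants. The density of the selected movement \cite[Proposition~2]{hc} gives
\begin{gather}\label{law}
\E_\delta\, g(W^\star)=\frac{\lambda}{G(\delta)}\,\E\big[g(W)F_\delta(U)^{k};\,W<\delta\big].
\end{gather}
Because $U$ is uniform on $(0,1)$, we have for all $\delta>0$
\begin{gather}\label{Fb}
|F_\delta(u)-u|\le\bar G(\delta),\qquad P(U<u,W<0)\le F_\delta(u)\le u/G(0).
\end{gather}
We use the standard drift criteria in the following form.

\begin{proposition}\label{drift}
The chain is Lebesgue irreducible and aperiodic, and each $(0,b]$ is a small set. Let $\phi:[0,\infty)\to[0,\infty)$ be continuous and nondecreasing, and put $\Delta=\phi(D_1)-\phi(D_0)$. Then:
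\begin{enumerate}
\item If $\sup_\delta\E_\delta\Delta<\infty$ and $\limsup_{\delta\to\infty}\E_\delta\Delta<0$, the chain is ergodic.
\item If $\sup_\delta\E_\delta\Delta^-<\infty$ and $\E_\delta\Delta\in(0,+\infty]$ for all $\delta>0$, the chain has no invariant probability measure.
\end{enumerate}
\end{proposition}
\begin{proof}
By (\ref{law}) and (\ref{Fb}), the transition density from $\delta$ to $y$ is at least
\[
\frac{P([M]_1<0,W<0)^k}{[n]_2}\int_0^1h\Big(s,\frac{\delta-y-[n]_1s}{[n]_2}\Big)ds .
\]
This has a positive lower bound on every $(0,b]^2$, which proves the first sentence. Part~1 is then Foster's criterion \cite[Theorem~11.3.4]{mt}.

For part~2, suppose that $\pi$ is an invariant probability measure. The increment $\Delta_N$ of $\min\{\phi,N\}$ satisfies $\E_\pi\Delta_N^+=\E_\pi\Delta_N^-$, and $\Delta_N^\pm$ increases to $\Delta^\pm$ as $N\to\infty$. Hence $\E_\pi\Delta^+=\E_\pi\Delta^-<\infty$, contradicting $\E_\delta\Delta>0$. \qed
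\end{proof}

\section{Markov Chain Properties if the Mean Is Finite}

If $\E|W|<\infty$, put $a_k=\E[WU^k]$. The inequality $a_k>0$ is the drift condition of \cite{hc,ch}. We first need to know that it is also necessary, including in the borderline case $a_k=0$.

\begin{proposition}\label{sign}
If $\E|W|<\infty$, then $\lambda\in\Erg$ if and only if $a_{\lambda-1}>0$.
\end{proposition}
\begin{proof}
By (\ref{law}), $\E_\delta|W^\star|\le\lambda\E|W|/G(0)$ and
\[
\frac{G(\delta)}{\lambda}\E_\delta W^\star=a_k-\E[WU^k;W\ge\delta]+\E[W(F_\delta(U)^k-U^k);W<\delta].
\]
By (\ref{Fb}), the last term has modulus at most $k\bar G(\delta)\E|W|$. Thus $\E_\delta W^\star\to\lambda a_k$ as $\delta\to\infty$. If $a_k>0$, Proposition~\ref{drift}.1 applies with $\phi(\delta)=\delta$.

If $a_k\le0$, the same identity gives a constant $K$ with $\E_\delta W^\star\le K\bar G(\delta)$ for all $\delta>0$. For $L>0$, define $\phi$ by
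\[
\phi(0)=0,\qquad \phi'(\delta)=\exp\Big(L\int_0^\delta\bar G(y-1)dy\Big).
\]
This function is convex, and it is Lipschitz because $\E|W|<\infty$. On $[\delta,\delta+1]$ we have $\phi''\ge L\bar G(\delta)\phi'(\delta)$. Consequently, $\phi(\delta-w)-\phi(\delta)+w\phi'(\delta)$ is nonnegative for all $w<\delta$, and is at least $\frac12L\bar G(\delta)\phi'(\delta)$ for $w\le-1$. The event $W^\star\le-1$ has probability at least $p=P(W\le-1)^\lambda>0$. Therefore
\[
\E_\delta\Delta\ge\phi'(\delta)\bar G(\delta)\big(\tfrac12Lp-K\big),
\]
and Proposition~\ref{drift}.2 applies for $L>2K/p$. \qed
\end{proof}

\begin{proposition}\label{main}
Let $S\subset\Lambda$ have the switches $\lambda_1<\lambda_2<\dots$ (possibly finitely many or none), and consider the conditions
\begin{gather}
\textstyle\sum_j1/\lambda_j<\infty,\tag{M}\\
\lambda_j\ge2j+1\ \text{ for every switch }\lambda_j.\tag{P}
\end{gather}
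Then the following holds for every $n$:
\begin{enumerate}
\item If $\E|W|<\infty$ and $\Erg=S$, then \textup{(M)} holds.
\item If moreover $H$ is symmetric, then \textup{(P)} holds as well.
\item Conversely, assume \textup{(M)}. Let $\varepsilon,s_1,s_2>0$ with $[n]_1s_1<[n]_2s_2$, and let $h_0$ be the centred normal density with standard deviations $s_1,s_2$ and correlation $-[n]_1s_1/([n]_2s_2)$. Then there is $H$ such that:
\begin{enumerate}
\item[(i)] $h$ is log-concave and has the same marginals as $h_0$;
\item[(ii)] $|h/h_0-1|<\varepsilon$, and $h=h_0$ outside a compact set;
\item[(iii)] $\Erg=S$, the chain being geometrically ergodic for $\lambda\in S$ and transient for $\lambda\notin S$.
\end{enumerate}
\item If both \textup{(M)} and \textup{(P)} hold, the distribution in part~3 can be chosen symmetric.
\end{enumerate}
\end{proposition}

Condition (M) is of M\"untz type, and (P) resembles P\'olya's condition in two-point interpolation \cite{polya}. Signed measures whose moments vanish or change sign infinitely often are constructed in \cite{bew}. Here we must prescribe the sign of every moment, and in part~4 we must do so with an antisymmetric density. This takes three lemmas and the following classical result. Zero terms are ignored when sign changes are counted.

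\begin{theorem}\label{fabry}
{\bfseries Fabry} \textup{\cite[Theorem~A with $\Delta=0$]{er}} Let $\sum q_kz^k$ have real coefficients and radius of convergence $R\in(0,\infty)$. If the number of sign changes in $q_0,\dots,q_\nu$ is $o(\nu)$, then $z=R$ is a singular point of the sum.
\end{theorem}

For $k\ge1$, put $\epsilon_k=1$ if $k+1\in S$ and $\epsilon_k=-1$ otherwise. The number of sign changes in $\epsilon_1,\dots,\epsilon_\nu$ is $J(\nu)=\#\{j:\lambda_j\le\nu\}$. Condition (M) implies $J(\nu)=o(\nu)$, and (P) says that $J(2j)<j$ for all $j\ge1$.

The first lemma adapts the construction of entire functions with prescribed zeros by Luxemburg and Korevaar \cite{lk}.

\begin{lemma}\label{l1}
If \textup{(M)} holds, there is a real $C^2$ function $r_*$ with compact support in $(\frac34,1)$ such that $\int r_*=0$ and $\epsilon_k\int r_*(u)u^kdu\ge(\frac34)^k$ for all $k\ge1$.
\end{lemma}
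\begin{proof}
Put $\chi(z)=\sinh(\pi z)/(\pi z)$ and $f(z)=(1-z^2)\chi(z)^2$. For real $y\notin\mathbb Z$,
\[
\pi^2/\sin^2\pi y=\textstyle\sum_{l\in\mathbb Z}(y-l)^{-2}\ge y^{-2}+1,
\]
so $|f|\le1$ on the imaginary axis. As $f$ has exponential type $2\pi$, the Phragm\'en--Lindel\"of principle gives $|f(z)|\le e^{2\pi|\mathrm{Re}\,z|}$. Let $z_j=\lambda_j-\frac12$. Choose $N$ with $2\pi\sum_{j>N}1/z_j\le\frac1{20}$, choose $\tau$ with $(2N+5)\pi\tau=\frac1{20}$, and define
\[
\Psi(z)=z\,\chi(\tau z)^{2N+5}\prod_{j\le N}\Big(1-\frac{z^2}{z_j^2}\Big)\prod_{j>N}f\Big(\frac z{z_j}\Big).
\]
This function is entire, real on $\R$, of exponential type at most $\frac1{10}$, and $O(|z|^{-4})$ on the imaginary axis. By the Paley--Wiener theorem, $\Psi(z)=\int g(y)e^{zy}dy$ with a real $C^2$ function $g$ supported in $[-\frac1{10},\frac1{10}]$. Substituting $u=\frac56e^y$ yields
\[
(\tfrac56)^z\Psi(z)=\int r(u)u^zdu,
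\]
where $r$ is $C^2$ and has compact support in $(\frac34,1)$.

We have $\Psi(0)=0$. For $k\ge1$, $\Psi(k)$ is nonzero and has the sign $(-1)^{J(k)}=\epsilon_1\epsilon_k$. Since $\chi\ge1$ on $\R$, also $|\Psi(k)|\ge\prod_j|1-k^2/z_j^2|$. The factors with $z_j\ge2k$ contribute at least
\[
\exp\big(-k\textstyle\sum_{z_j\ge2k}1/z_j\big)=e^{-o(k)}.
\]
Each of the remaining $l=J(2k)=o(k)$ factors is at least $|z_j-k|/(2k)$. The $z_j$ are distinct half-integers, so the $i$-th smallest of the distances $|z_j-k|$ is at least $i/4$. These factors therefore contribute at least $l!/(8k)^l=e^{-o(k)}$. As $\frac56>\frac34$, a large multiple of $\epsilon_1r$ has the required properties. \qed
\end{proof}

The next lemma is a counterpart for sign changes of C.~R\'enyi's theorem that a transcendental entire function cannot have very lacunary expansions at two points \cite{renyi}. Its proof combines the Budan--Fourier count with a bound on the zeros of high derivatives of the kind given in \cite{erdos}.

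\begin{lemma}\label{l2}
Assume \textup{(M)} and \textup{(P)}. Let $Q(z)=\sum_{k\ge1}q_kz^k$ have radius of convergence $R>\frac12$ and satisfy $\epsilon_kq_k\ge0$ for all $k$. If $Q(z)=Q(1-z)$ near $\frac12$, then $Q=0$.
\end{lemma}
\begin{proof}
The sequence $q_1,\dots,q_\nu$ has at most $J(\nu)=o(\nu)$ sign changes. If $R$ were finite, $Q(1-z)$ would continue $Q$ analytically to the disc $|z-1|<R$. That disc contains the point $R$, contrary to Theorem~\ref{fabry}. So $Q$ is entire.

Suppose that $q_\nu\ne0$. For $1\le k\le\nu$, let $Z_k$ be the number of distinct zeros of $Q^{(k)}$ in $(0,\frac12)$. Let $\sigma_k$ and $\sigma'_k$ be the signs of $Q^{(k)}$ immediately to the right of $0$ and to the left of $\frac12$, respectively.

Let $k<\nu$. The zeros of $Q^{(k)}$ cut $(0,\frac12)$ into $Z_k+1$ intervals. On each of them, $Q^{(k)}Q^{(k+1)}$ is positive near the left end and negative near the right end, so that $Q^{(k+1)}$ has a zero there. The only exceptions are the first interval if $\sigma_k\ne\sigma_{k+1}$, and the last one if $\sigma'_k=\sigma'_{k+1}$. The latter cannot happen for odd $k$, because then $Q^{(k)}(\frac12)=0$. Hence
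\[
Z_{k+1}\ge Z_k+\mathbb I\{k\text{ is odd}\}-\mathbb I\{\sigma_k\ne\sigma_{k+1}\}.
\]
Since $\sigma_k$ is the sign of the first nonzero term among $q_k,\dots,q_\nu$, summation gives
\begin{gather}\label{count}
Z_\nu\ge\lfloor\nu/2\rfloor-J(\nu).
\end{gather}
If $Q$ is a nonzero polynomial, let $\nu$ be its degree. It is positive, and it is even by symmetry. As $Z_\nu=0$, (\ref{count}) contradicts (P).

If $Q$ is transcendental, take $\varrho>1$ and let $\nu$ maximize $|q_\nu|\varrho^\nu$. Then $\nu\to\infty$ as $\varrho\to\infty$. For $|z|\le1$,
\[
|Q^{(\nu)}(z)|\le\nu!\,|q_\nu|\sum_{k\ge\nu}\binom k\nu\varrho^{\nu-k}=|Q^{(\nu)}(0)|\,(1-1/\varrho)^{-\nu-1}.
\]
Jensen's formula gives $Z_\nu\ln2\le(\nu+1)|\ln(1-1/\varrho)|=o(\nu)$ as $\varrho\to\infty$. This contradicts (\ref{count}), since $J(\nu)=o(\nu)$. \qed
\end{proof}

\begin{lemma}\label{l3}
If \textup{(M)} and \textup{(P)} hold, there is a $C^2$ function $r$ with compact support in $(0,1)$ such that $r(1-u)=-r(u)$ and $\epsilon_k\int r(u)u^kdu>0$ for all $k\ge1$.
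\end{lemma}
\begin{proof}
Let $\omega$ be a smooth function, symmetric about $\frac12$, positive on $(0.4,0.6)$ and zero elsewhere. Define the antisymmetric functions
\[
r_0(u)=r_*(u)-r_*(1-u),\qquad r_i(u)=\omega(u)(2u-1)^{2i-1}\quad(i\ge1),
\]
and put $v_{k,i}=\epsilon_k(\frac32)^k\int r_i(u)u^kdu$. By Lemma~\ref{l1},
\[
v_{k,0}\ge(\tfrac98)^k-(\tfrac38)^k\textstyle\int|r_*|\to+\infty\quad(k\to\infty),
\]
whereas $|v_{k,i}|\le0.9^k\int\omega$ for $i\ge1$. Let $K_N\subset\R^{N+1}$ be the closed convex hull of the vectors $(v_{k,0},\dots,v_{k,N})$, $k\ge1$. We claim that $0\notin K_N$ for some $N$.

Otherwise, there are finitely supported probability vectors $(c^N_k)_{k\ge1}$ with $|\sum_kc^N_kv_{k,i}|\le1/N$ for $0\le i\le N$. They form a tight family, because $v_{k,0}$ is bounded below and tends to $+\infty$. A subsequence thus converges in $\ell^1$ to a probability vector $(c_k)$, and $\sum_kc_kv_{k,i}=0$ for all $i\ge1$. The series
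\[
Q(z)=\textstyle\sum_{k\ge1}\epsilon_kc_k(3z/2)^k
\]
is nonzero, converges for $|z|\le\frac23$, and satisfies $\int r_iQ=0$ for $i\ge1$. So $Q(u)-Q(1-u)$ is orthogonal, with weight $\omega$, to all odd powers of $2u-1$. Being antisymmetric, it is also orthogonal to the even ones. It therefore vanishes on $(0.4,0.6)$, contrary to Lemma~\ref{l2}.

This proves the claim. Separating $0$ from $K_N$ gives $\xi_0,\dots,\xi_N$ with $\sum_i\xi_iv_{k,i}>0$ for all $k$, and $r=\sum_i\xi_ir_i$ is as required. \qed
\end{proof}

\begin{proof}[of Proposition~\ref{main}]
1. The function $A(z)=\E[WU^z]$ is bounded and holomorphic for $\mathrm{Re}\,z>0$. By Proposition~\ref{sign}, exactly one of $A(\lambda_j-1)$ and $A(\lambda_j)$ is positive. Hence, if there is any switch, $A\not\equiv0$ and $A$ has a zero in each $[\lambda_j-1,\lambda_j]$. No point lies in more than two of these intervals. Blaschke's condition, that $\sum\mathrm{Re}\,z/(1+|z|^2)$ over the zeros converges, now gives (M).

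2. Put $b_l=\E[W(2U-1)^l]$. By symmetry, $b_l=0$ for even $l$. Moreover,
\[
2^ka_k=\textstyle\sum_{l=0}^k\binom klb_l .
\]
Suppose that $J(2j)\ge j$. Decreasing $b_1$ by a small $\eta>0$ replaces $2^ka_k$ with $2^ka_k-\eta k$. For $1\le k\le2j$, this has the sign $\epsilon_k$, so we get at least $j$ sign changes. On the other hand, the modified sequence $b_0,\dots,b_{2j}$ has at most $j$ nonzero terms, hence at most $j-1$ sign changes. Its binomial transform is obtained, by Pascal's rule, through repeatedly adding a term to its right neighbour. Such a step never increases the number of sign changes, which is a contradiction.

3, 4. Take $r=r_*$ from Lemma~\ref{l1} for part~3, and $r$ from Lemma~\ref{l3} for part~4. In both cases $\int r=0$. Let $H_1$ and $h_1$ be the distribution function and density of the first marginal of $h_0$. Choose an odd smooth function $q$ with compact support and $\int yq(y)dy=1$, and put
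\[
h(x)=h_0(x)+\eta\,r(H_1([x]_1))\,h_1([x]_1)\,q([x]_2),\qquad\eta>0.
\]
The added term is $C^2$, has compact support, and integrates to zero in each variable separately. For small $\eta$, $h$ is thus a positive density with the marginals of $h_0$, and (ii) holds. The Hessian of $\ln h$ is uniformly close to the constant negative definite Hessian of $\ln h_0$, which gives (i). In part~4, $h(-x)=h(x)$.

Under $h_0$, the variable $W$ is centred and independent of $[M]_1$. Consequently, under $h$,
\[
a_k=\eta\,[n]_2\int r(u)u^kdu ,
\]
which is nonzero and has the sign $\epsilon_k$. By Proposition~\ref{sign}, $\Erg=S$.

Finally, for real $\zeta$, (\ref{law}) and (\ref{Fb}) show that $\E_\delta e^{-\zeta W^\star}$ is bounded in $\delta$ and converges to $\gamma(\zeta)=\lambda\E[U^ke^{-\zeta W}]$ as $\delta\to\infty$. Here $\gamma(0)=1$ and $\gamma'(0)=-\lambda a_k$, so $\gamma(\zeta)<1$ for some $\zeta$ with the sign of $a_k$. If $\zeta>0$, the function $e^{\zeta\delta}$ has geometric drift outside some $(0,b]$, and the chain is geometrically ergodic \cite[Theorem~15.0.1]{mt}. If $\zeta<0$, the bounded function $1-e^{\zeta\delta}$ has positive drift outside some $(0,b]$, and the chain is transient \cite[Theorem~8.4.2]{mt}. \qed
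\end{proof}

\begin{example}
Proposition~\ref{main} has the following consequences.
\begin{enumerate}
\item[(i)] There is a symmetric log-concave density with normal marginals for which the chain is ergodic only for $\lambda=2,3$. For another such density, it is ergodic exactly for the squares $9,16,25,\dots$
\item[(ii)] The set of all squares $4,9,16,\dots$ occurs with finite mean. It does not occur with finite mean and symmetry, because its second switch is $4<5$.
\item[(iii)] Neither the even numbers nor the primes occur with finite mean. The twin primes do, by Brun's theorem that their reciprocals are summable.
\end{enumerate}
\end{example}

\section{Markov Chain Properties if the Mean Is Infinite}

When no limiting drift exists, we replace its sign by an integral test. The test is modelled on Erickson's criterion for random walks with undefined mean \cite{erickson}.

\begin{proposition}\label{test}
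Assume that, for some $c>0$,
\begin{gather}\label{reg}
P(U<u,W<0)\ge cu\quad\text{for all }u\in(0,1).
\end{gather}
Let $\mu:[0,\infty)\to[1,\infty)$ be continuous, nondecreasing, unbounded, and regularly varying at infinity with index in $[0,1)$. Put
\[
m(x)=\E[U^kW;\,0<W<x],\qquad I=\E[U^kW^-/\mu(W^-)].
\]
\begin{enumerate}
\item If $\mu(x)=O(m(x))$ as $x\to\infty$ and $I<\infty$, then $\lambda\in\Erg$.
\item If $m(x)=O(\mu(x))$ as $x\to\infty$ and $I=\infty$, then $\lambda\notin\Erg$.
\end{enumerate}
\end{proposition}
\begin{proof}
The function $\phi(x)=\int_0^xdy/\mu(y)$ is increasing, concave and subadditive. By Karamata's theorem \cite[Proposition~1.5.8]{bgt}, $\phi(x)\asymp x/\mu(x)$ on $(0,\infty)$. For $0<w<\delta$, concavity gives
\[
w/\mu(\delta)\le\phi(\delta)-\phi(\delta-w)\le w\phi(\delta)/\delta .
\]
By (\ref{Fb}) and (\ref{reg}), $F_\delta(u)\asymp u$ uniformly in $\delta$. Hence (\ref{law}) yields, uniformly in $\delta$,
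\[
\E_\delta\Delta^-\asymp\frac{m(\delta)}{\mu(\delta)},\qquad
\E_\delta\Delta^+\asymp\E\big[U^k(\phi(\delta+W^-)-\phi(\delta))\big].
\]
In addition,
\[
\phi(W^-)-\phi(\delta)\le\phi(\delta+W^-)-\phi(\delta)\le\min\{\phi(W^-),W^-/\mu(\delta)\}.
\]
If $I<\infty$, then $\E_\delta\Delta^+$ is bounded and tends to $0$ by dominated convergence. If $I=\infty$, then $\E_\delta\Delta^+=\infty$ for every $\delta$. The two parts now follow from those of Proposition~\ref{drift}. \qed
\end{proof}

The next result shows that the finite mean in Proposition~\ref{main}.1 cannot be relaxed even by a factor such as $\ell(x)=1+\ln x$ or one of its iterates.

\begin{proposition}\label{all}
Let $\ell$ be an increasing, slowly varying bijection of $[1,\infty)$ with $\ell(x)\le x$. For every $n$ and every $S\subset\Lambda$, there is $H$ with a standard normal first marginal such that
\[
\E\big[|W|/\ell(|W|);\,|W|\ge1\big]<\infty\quad\text{and}\quad\Erg=S .
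\]
\end{proposition}
\begin{proof}
For $\kappa\in\Lambda$ and $u\in(0,1)$, put
\[
x_\kappa(u)=\ell^{-1}(u^{-\kappa^2}),\qquad p_\kappa(u)=2^{-\kappa}u^{-2\kappa}/x_\kappa(u).
\]
Since $x_\kappa(u)\ge u^{-\kappa^2}\ge u^{-2\kappa}$, we have $p_\kappa\le2^{-\kappa}$. Let $U$ be uniform on $(0,1)$. Given $U$, draw a type $T$, equal to $\kappa\in\Lambda$ with probability $p_\kappa(U)$, and to $0$ with the remaining probability, which is at least $\frac12$. If $T=0$, let $W$ be an independent standard normal variable. If $T=\kappa$, let $W=\pm x_\kappa(U)\xi$, with the plus sign exactly for $\kappa\in S$. Here $\xi$ is independent of $(U,T)$ and has a continuous density on $\R$ supported in $[1,2]$.

The density of $(U,W)$ is positive on $(0,1)\times\R$. It is continuous, being a uniformly convergent series of continuous functions. With $\Phi$ the standard normal distribution function, set $[M]_1=\Phi^{-1}(U)$ and $[M]_2=(W-[n]_1[M]_1)/[n]_2$. This defines an admissible $H$, and (\ref{reg}) holds with $c=\frac14$.

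For $\lambda\ge1$ and measurable $g\ge0$, the substitution $s=u^{-\kappa^2}$ gives
\begin{gather}\label{sub}
\E\big[U^{\lambda-1}x_\kappa(U)\,g(\ell(x_\kappa(U)));\,T=\kappa\big]=\frac{2^{-\kappa}}{\kappa^2}\int_1^\infty s^{\beta_\kappa-1}g(s)ds,\\
\text{where }\beta_\kappa=\frac{2\kappa-\lambda}{\kappa^2}=\frac1\lambda-\frac1\lambda\Big(1-\frac\lambda\kappa\Big)^2.\notag
\end{gather}
On $\{T=\kappa\}$ we have $x_\kappa(U)\le|W|\le2x_\kappa(U)$, and thus $\ell(|W|)\asymp\ell(x_\kappa(U))$ uniformly in $\kappa$. Take first $\lambda=1$ and $g(s)=1/s$. Then $\beta_\kappa\le\frac34$, and summing (\ref{sub}) over $\kappa$ proves the moment bound.

Now fix $\lambda\in\Lambda$ and put $\mu(x)=\ell(\max\{x,1\})^{1/\lambda}$. The exponents satisfy
\[
\beta_\lambda=\frac1\lambda,\qquad\beta_\kappa\le\frac1\lambda-\frac1{\lambda(\lambda+1)^2}\quad\text{for }\kappa\ne\lambda .
\]
Type $0$ contributes at most $1$ to each of $m(x)$ and $I$. By (\ref{sub}), a type $\kappa\in S$ contributes nothing to $I$ and at most $2^{1-\kappa}\lambda\mu(x)$ to $m(x)$. So $m=O(\mu)$. If $\lambda\in S$, type $\lambda$ contributes to $m(x)$ at least
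\[
2^{-\lambda}\lambda^{-2}\int_1^{\ell(x/2)}s^{1/\lambda-1}ds\asymp\mu(x)\qquad(x\to\infty),
\]
so that also $\mu=O(m)$. A type $\kappa\notin S$ contributes to $I$ an amount comparable, uniformly in $\kappa$, to
\[
2^{-\kappa}\kappa^{-2}\int_1^\infty s^{\beta_\kappa-1/\lambda-1}ds .
\]
This is infinite for $\kappa=\lambda$, and at most $2^{-\kappa}\lambda(\lambda+1)^2$ otherwise. Hence $I<\infty$ exactly when $\lambda\in S$, and Proposition~\ref{test} completes the proof. \qed
\end{proof}

\section{Investigation of the Ergodic Population Sizes by Means of Copulas}

Let $C$ be the copula of $H$, that is, the distribution function of $(U,V)$. In Proposition~\ref{main}.3, the marginals were fixed and $C$ alone produced the set $S$. We now show that the inequality between the standard deviations assumed there is necessary for this freedom. We also show that \emph{positive quadrant dependence}, $C(u,v)\ge uv$, removes the freedom for centred marginals and for marginals with balanced power tails. Every Archimedean copula with a completely monotone generator $\psi$ has that property, since $\psi$ is log-convex and hence $\psi(s+s')\ge\psi(s)\psi(s')$.

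\begin{proposition}\label{cop}
\begin{enumerate}
\item If $H_1,H_2$ are centred normal with standard deviations satisfying $[n]_1s_1\ge[n]_2s_2$, then $\Erg=\Lambda$ whatever the copula.
\item If $C(u,v)\ge uv$ and both marginals have mean zero, then $\Erg=\Lambda$.
\item Let $C(u,v)\ge uv$, let $0<\alpha\le1$, and suppose that
\[
H_i(-x)\asymp1-H_i(x)\asymp x^{-\alpha}\quad\text{as }x\to\infty,\ i=1,2 .
\]
Then $\lambda\in\Erg$ if and only if
\begin{gather}\label{crit}
\E\frac{U^{\lambda-1}}{V}<\infty\ \ (\text{case }\alpha<1),\qquad
\E\frac{U^{\lambda-1}}{V\ln(e/V)}<\infty\ \ (\text{case }\alpha=1).
\end{gather}
In particular, $\Erg$ is empty or of the form $\{\lambda_0,\lambda_0+1,\dots\}$, and it depends only on $C$ and on whether $\alpha=1$.
\end{enumerate}
\end{proposition}
\begin{proof}
1, 2. For centred marginals, $\E[[M]_1U^k]>0$, and Hoeffding's covariance identity \cite{lehmann} gives
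\[
\E[[M]_2U^k]=\int_\R\int_0^1\big(C(u,H_2(y))-uH_2(y)\big)\,ku^{k-1}du\,dy .
\]
In part~2 this is nonnegative, so $a_k>0$. In part~1, the positivity of $h$ implies $C(u,v)>\max\{u+v-1,0\}$ on $(0,1)^2$. The integral therefore exceeds its value for $V=1-U$, which is $-(s_2/s_1)\E[[M]_1U^k]$. Again $a_k>0$, and Proposition~\ref{sign} applies.

3. Since $W<0$ when both components of $M$ are negative, (\ref{reg}) holds with $c=H_1(0)H_2(0)$. Put $B(y)=\E[U^k;W>y]$. A union bound gives $B(y)=O(y^{-\alpha})$. For $y>0$, positive quadrant dependence gives
\[
B(y)\ge H_1(0)^k\big(1-H_1(y/[n]_1)\big)\big(1-H_2(0)\big).
\]
Thus $B(y)\asymp y^{-\alpha}$ on $[1,\infty)$, and there is $K$ with $B(x)\le\frac12B(y)$ whenever $1\le y\le x/K$. As $m(x)=\int_0^x(B(y)-B(x))dy$, we obtain $m\asymp\mu$ at infinity, where
\[
\mu(x)=(1+x)^{1-\alpha}\ \text{ if }\alpha<1,\qquad\mu(x)=\ln(e+x)\ \text{ if }\alpha=1 .
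\]
By Proposition~\ref{test}, ergodicity is equivalent to $\E[U^k\phi(W^-)]<\infty$. Here $\phi$ is the increasing subadditive function from its proof, and $\phi(x)=O(x^\alpha)$.

Put $Y=[M]_2^-$. Then
\[
W^-\le[n]_1[M]_1^-+[n]_2Y,\qquad[n]_2Y\le W^-+\min\{[n]_1[M]_1^+,[n]_2Y\}.
\]
We have $\E[U^k\phi([M]_1^-)]<\infty$, because $\phi([M]_1^-)=O(1/U)$ and $k\ge1$. We also have $\E\,\phi(\min\{[M]_1^+,Y\})<\infty$, because
\[
P([M]_1>y,[M]_2<-y)\le(1-H_1(y))H_2(-y)=O(y^{-2\alpha}).
\]
By subadditivity, ergodicity is therefore equivalent to $\E[U^k\phi(Y)]<\infty$. Finally, $1+Y\asymp V^{-1/\alpha}$. Hence $1+\phi(Y)$ is comparable to $1/V$ if $\alpha<1$, and to $1/(V\ln(e/V))$ if $\alpha=1$. This proves (\ref{crit}), and both expectations there are nonincreasing in $\lambda$. \qed
\end{proof}

\begin{example}
The Gumbel copula with parameter $\vartheta\ge1$ is given by
\[
C(e^{-a},e^{-b})=\exp\big(-(a^\vartheta+b^\vartheta)^{1/\vartheta}\big),\qquad a,b>0 .
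\]
It satisfies $C(u,v)\ge uv$. Combine it with marginals as in Proposition~\ref{cop}.3 that have continuous positive densities. For $v=e^{-b}$,
\[
\E[U^k;V<v]=k\int_0^1u^{k-1}(v-C(u,v))du=kv\int_0^\infty e^{-ka}\big(1-e^{-d(a,b)}\big)da,
\]
where $d(a,b)=(a^\vartheta+b^\vartheta)^{1/\vartheta}-b$. By concavity, $d(a,b)\le a^\vartheta b^{1-\vartheta}/\vartheta$, and the ratio of the two sides tends to $1$ as $b\to\infty$. Dominated convergence yields
\[
\E[U^k;V<v]\asymp v\,b^{1-\vartheta}\qquad(v\to0).
\]
By Fubini's theorem, the two expectations in (\ref{crit}) are finite exactly when $\int_1^\infty b^{1-\vartheta}db$ and $\int_1^\infty b^{-\vartheta}db$, respectively, converge. Consequently, for every $n$:
\begin{enumerate}
\item[(i)] If $\alpha<1$, then $\Erg=\Lambda$ for $\vartheta>2$, and $\Erg=\emptyset$ for $\vartheta\le2$.
\item[(ii)] If $\alpha=1$, then $\Erg=\Lambda$ for $\vartheta>1$, and $\Erg=\emptyset$ for $\vartheta=1$.
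\end{enumerate}
In particular, the independent Cauchy movements used in fast evolution strategies \cite{yao} never give an ergodic chain at constant step size. Any Gumbel dependence between the components, however weak, makes the chain ergodic for every $\lambda\ge2$.
\end{example}

\begin{thebibliography}{99}
\bibitem{hc} Hole\v{n}a, M., Chotard, A.: A generalized Markov-chain modelling approach to $(1,\lambda)$-ES linear optimization. arXiv:1311.5244 (2013)
\bibitem{cah} Chotard, A., Auger, A., Hansen, N.: Markov chain analysis of cumulative step-size adaptation on a linear constrained problem. arXiv:1510.04409 (2015)
\bibitem{ch} Chotard, A., Hole\v{n}a, M.: A generalized Markov-chain modelling approach to $(1,\lambda)$-ES linear optimization: technical report. arXiv:1406.4619 (2014)
\bibitem{mt} Meyn, S.P., Tweedie, R.L.: Markov Chains and Stochastic Stability. Springer (1993)
\bibitem{polya} P\'olya, G.: Bemerkung zur Interpolation und zur N\"aherungstheorie der Balkenbiegung. Z. Angew. Math. Mech. \textbf{11} (1931) 445--449
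\bibitem{bew} B\"urgin, V., Epperlein, J., Wirth, F.: Remarks on the tail order on moment sequences. arXiv:2104.10572 (2021)
\bibitem{er} Eremenko, A.: Densities in Fabry's theorem. arXiv:0709.2360 (2007)
\bibitem{lk} Luxemburg, W.A.J., Korevaar, J.: Entire functions and M\"untz--Sz\'asz type approximation. Trans. Amer. Math. Soc. \textbf{157} (1971) 23--37
\bibitem{renyi} R\'enyi, C.: On a conjecture of G. P\'olya. Acta Math. Acad. Sci. Hungar. \textbf{7} (1956) 145--150
\bibitem{erdos} Erd\H{o}s, P., R\'enyi, A.: On the number of zeros of successive derivatives of analytic functions. Acta Math. Acad. Sci. Hungar. \textbf{7} (1956) 125--144
\bibitem{erickson} Erickson, K.B.: The strong law of large numbers when the mean is undefined. Trans. Amer. Math. Soc. \textbf{185} (1973) 371--381
\bibitem{bgt} Bingham, N.H., Goldie, C.M., Teugels, J.L.: Regular Variation. Cambridge University Press (1987)
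\bibitem{lehmann} Lehmann, E.L.: Some concepts of dependence. Ann. Math. Statist. \textbf{37} (1966) 1137--1153
\bibitem{yao} Yao, X., Liu, Y.: Fast evolution strategies. In: Evolutionary Programming VI, Springer (1997) 149--161
\end{thebibliography}

\end{document}
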